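\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\x}{\bm x}
\newcommand{\bk}{\bm k}
\newcommand{\bl}{\bm\ell}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bs}{\bm s}
\newcommand{\uc}{\bm u^{\mathrm c}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pj}{\mathrm P}
\newcommand{\ck}{\mathrm c_{\bk}}
\newcommand{\Fu}{\mathbb F_{\bu}^{(d)}}
\newcommand{\Ld}{\mathrm L_2([-1,1]^d,\omega)}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of the ANOVA decomposition in polynomial bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

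\begin{document}
\maketitle

\begin{abstract}
For a square-integrable function on a cube with a product probability density,
each term of the analysis of variance (ANOVA) decomposition consists of those
orthogonal polynomials whose indices have one prescribed support. This theorem
underlies the approximation method of Potts and Schmischke. We prove it,
including the coefficient formulas, orthogonality and uniqueness, from Fubini's
theorem and a one-line induction for a single coefficient. We also show that
their estimate for the expected Chebyshev Gram matrix at uniform nodes fails for
small padding parameters, and we give a short proof of a corrected estimate.
\end{abstract}

\section{Introduction}\label{sec:int}

A function of many variables can often be learned from scattered data if only a
few variables interact at a time. Potts and Schmischke \cite{PS} turn this
observation into a method. They fit an orthogonal polynomial expansion by least
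squares and read off the important interactions from its coefficients. The
interactions are the terms $f_{\bu}$, $\bu\subseteq\{1,\dots,d\}$, of the
classical ANOVA decomposition, see \cite{Ho,ES,So}.

The setting is the space $\Ld$ with a product probability density $\omega$ and a
tensor product basis of orthonormal polynomials $\varphi_{\bk}$. The terms
$f_{\bu}$ are defined by a recursion of integrals. The main theorem behind the
method, \cite[Theorem~2]{PS} together with \cite[Lemma~1]{PS}, says that they
form the unique splitting of $f$ according to the supports of the indices $\bk$.
Our aim is a simpler proof of both statements under the same assumptions.

Several proofs are known. The one in \cite{PS} follows the periodic case
\cite{PSper}. It starts from the inclusion--exclusion formula for $f_{\bu}$,
which needs its own proof, and then treats three cases with two binomial sums. A
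shorter proof builds $2^d$ operators from commuting one-variable projections, see
\cite{Ta,KSWW}. One expands an operator product to check that they solve the
recursion, evaluates them on the basis, and passes to the series of $f$. A recent
concise version, with the discrete Fourier basis, is
\cite[Proposition~1 and Theorem~4]{FS}. The proof closest to ours groups the
series of $f$ by supports, integrates the subseries term by term, and identifies
them with the ANOVA terms by a uniqueness argument, see e.g.\ \cite{So,Su} and
\cite[Section~8.3]{OD}.

Each of these proofs writes down a solution of the recursion and then has to
identify it with $f_{\bu}$. We omit both steps and take one fixed coefficient of
the recursion itself. What remains is the fact that a subset which is not proper
is the whole set. No alternating sum, product of operators or termwise
integration occurs. Induction along the recursion is a familiar way to show that
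ANOVA terms have mean zero, and \cite[Lemma~2.3]{LPU} is the periodic analogue of
our case $\bk=\bm0$. The theorem is classical and we claim only the shortening,
which is large compared with \cite{PS} and more modest compared with the other
two proofs.

A second result, \cite[Theorem~5]{PS}, concerns the least-squares matrix for
Chebyshev polynomials at uniformly distributed nodes. It cannot be proved as
stated, since it fails for small padding parameters. We correct its
normalization and its rate, and prove the corrected estimate in a few lines. The
remaining theorem of \cite{PS} is an operation count, which we do not revisit.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:anova} contains
the whole proof of the main theorem. Section~\ref{sec:uni}, which is independent
of that proof, deals with uniformly distributed nodes.

\section{Prerequisites and Notation}\label{sec:prelim}

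Let $\D=\{1,\dots,d\}$. For $\bu\subseteq\D$ we write $\uc=\D\setminus\bu$ and
$\x_{\bu}=(x_j)_{j\in\bu}$. The support of $\bk\in\N_0^d$ is
$\supp\bk=\{j\in\D\colon k_j\neq0\}$, and $\|\bk\|_0$ is its cardinality. The
bracket $[A]$ equals $1$ if the statement $A$ is true and $0$ otherwise.

We fix a probability density $\tilde\omega$ on $(-1,1)$ and a complete
orthonormal system of polynomials $\{\varphi_k\}_{k\in\N_0}$ in
$\mathrm L_2([-1,1],\tilde\omega)$ with $\deg\varphi_k\le k$. As usual, the sign
of the constant polynomial is chosen so that $\varphi_0=1$. Orthogonality to
$\varphi_0$ then reads
\begin{equation}\label{eq:mean}
  \int_{-1}^1\varphi_k(x)\,\tilde\omega(x)\dd x=0,\qquad k\ge1.
\end{equation}
With $\omega(\x_{\bu})=\prod_{j\in\bu}\tilde\omega(x_j)$, the products
$\varphi_{\bk}(\x)=\prod_{j\in\D}\varphi_{k_j}(x_j)$ form an orthonormal basis of
$\Ld$. The basis coefficients are
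\[
  \ck(f)=\int_{[-1,1]^d}f(\x)\,\varphi_{\bk}(\x)\,\omega(\x)\dd\x,
  \qquad \bk\in\N_0^d.
\]
Functions that agree almost everywhere with respect to $\omega(\x)\dd\x$ are
identified. We regard a function of $\x_{\bu}$ as a function on the whole cube.
This preserves its norm, and its $|\bu|$-variate coefficient with index $\bl$
becomes the coefficient $\ck$ with $\bk_{\bu}=\bl$ and $\bk_{\uc}=\bm0$.

\section{The Classical ANOVA Decomposition}\label{sec:anova}

For $\bu\subseteq\D$, the \textbf{projection} $\Pj_{\bu}f$ and the \textbf{ANOVA
term} $f_{\bu}$ are given by
\begin{equation}\label{eq:rec}
  \Pj_{\bu}f(\x_{\bu})=\int_{[-1,1]^{d-|\bu|}}f(\x)\,\omega(\x_{\uc})\dd\x_{\uc},
  \qquad
  f_{\bu}=\Pj_{\bu}f-\sum_{\bv\subsetneq\bu}f_{\bv}.
\end{equation}
We first compute their coefficients.

\begin{lemma}\label{lem:coef}
Let $f\in\Ld$ and $\bu\subseteq\D$. Then $\Pj_{\bu}f$ and $f_{\bu}$ belong to
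$\mathrm L_2([-1,1]^{|\bu|},\omega)$, and for every $\bk\in\N_0^d$
\begin{align}
  \ck(\Pj_{\bu}f)&=[\supp\bk\subseteq\bu]\;\ck(f),\label{eq:P}\\
  \ck(f_{\bu})&=[\supp\bk=\bu]\;\ck(f).\label{eq:f}
\end{align}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\|\Pj_{\bu}f\|\le\|f\|$, so \eqref{eq:rec}
defines square-integrable functions of $\x_{\bu}$. Fix $\bk$ and put
$\bs=\supp\bk$.

If $\bs\subseteq\bu$, then $\varphi_{\bk}$ does not depend on $\x_{\uc}$, and
$\ck(\Pj_{\bu}f)=\ck(f)$ by Fubini's theorem. If there is a
$j\in\bs\setminus\bu$, then $\Pj_{\bu}f$ does not depend on $x_j$, and
integrating over $x_j$ first gives $\ck(\Pj_{\bu}f)=0$ by \eqref{eq:mean}. This
is \eqref{eq:P}.

Now assume \eqref{eq:f} for all proper subsets of $\bu$, which is no assumption
if $\bu=\emptyset$. Applying $\ck$ to the recursion in \eqref{eq:rec} yields
\[
  \ck(f_{\bu})
  =\bigl([\bs\subseteq\bu]-[\bs\subsetneq\bu]\bigr)\,\ck(f)
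  =[\bs=\bu]\;\ck(f).\qedhere
\]
\end{proof}

For $\bk_{\bu}=\bl$ and $\bk_{\uc}=\bm0$ these are the formulas of
\cite[Lemma~1]{PS}. Indeed, $\supp\bk\subseteq\bu$ then always holds, with
equality precisely if $\bl$ has no zero entry. For $\bl=\bm0$, equality means
$\bu=\emptyset$.

We set $\Fu=\{\bk\in\N_0^d\colon\supp\bk=\bu\}$ and say that $g\in\Ld$ is of
\textbf{type} $\bu$ if $\ck(g)=0$ for all $\bk\notin\Fu$.

\begin{theorem}\label{thm:main}
The sets $\Fu$, $\bu\subseteq\D$, partition $\N_0^d$. Every $f\in\Ld$ is the
orthogonal sum of its ANOVA terms,
\[
  f=\sum_{\bu\subseteq\D}f_{\bu},
  \qquad
  f_{\bu}=\sum_{\bk\in\Fu}\ck(f)\,\varphi_{\bk}.
\]
This is the only decomposition $f=\sum_{\bu\subseteq\D}g_{\bu}$ in which each
$g_{\bu}$ is of type $\bu$.
\end{theorem}

\begin{proof}
Every index has exactly one support, which gives the partition. Since
$\Pj_{\D}f=f$, the first identity is \eqref{eq:rec} for $\bu=\D$. The second is
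the basis expansion of $f_{\bu}$ by \eqref{eq:f}. Different terms involve
disjoint sets of basis functions and are therefore orthogonal. Finally, applying
$\ck$ to $f=\sum_{\bu}g_{\bu}$ leaves only the summand with $\bu=\supp\bk$. Hence
$\ck(g_{\bu})=[\supp\bk=\bu]\,\ck(f)=\ck(f_{\bu})$ for all $\bk$ and $\bu$, so
$g_{\bu}=f_{\bu}$.
\end{proof}

This completes the proof of the main theorem. Uniqueness requires a side
condition, since constants could otherwise be moved between the terms. We have
used the one on which the argument in \cite{PS} is based. The customary condition
of vanishing means is equivalent to it.

\begin{corollary}\label{cor:mean}
A function $g\in\Ld$ is of type $\bu$ if and only if it depends only on
$\x_{\bu}$ and $\int_{-1}^1g(\x)\,\tilde\omega(x_j)\dd x_j=0$ for all $j\in\bu$.
Thus Theorem~\ref{thm:main} also holds with this side condition.
\end{corollary}

\begin{proof}
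The conditions read $\Pj_{\bu}g=g$ and $\Pj_{\D\setminus\{j\}}g=0$ for $j\in\bu$.
By \eqref{eq:P}, they say that $\ck(g)\ne0$ implies $\supp\bk\subseteq\bu$ and
$\supp\bk\supseteq\bu$, respectively.
\end{proof}

\begin{remark}
The proof of \eqref{eq:P} and \eqref{eq:f} never expands $f$ into a series. Since
the $\varphi_{\bk}$ are bounded, it applies equally to
$f\in\mathrm L_1([-1,1]^d,\omega)$.
\end{remark}

\section{Least Squares with Uniformly Distributed Nodes}\label{sec:uni}

From now on $\tilde\omega(x)=\pi^{-1}(1-x^2)^{-1/2}$. The basis consists of the
tensor products $T_{\bk}$ of the Chebyshev polynomials $T_0=1$ and
$T_k=\sqrt2\cos(k\arccos\cdot)$, $k\ge1$. We fix $d_s\in\D$ and a finite set
$\I\subseteq\N_0^d$ with
\begin{equation}\label{eq:I}
  \bm0\in\I\qquad\text{and}\qquad\|\bk\|_0\le d_s\quad\text{for all }\bk\in\I.
\end{equation}
This covers the grouped index sets of \cite{PS} with superposition threshold
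$d_s$. For a padding parameter $\vartheta\in(0,1)$ we put
\[
  a=1-\vartheta,\qquad Q=[-a,a]^d,\qquad
  p=\int_{a<|x|<1}\tilde\omega(x)\dd x=\frac2\pi\arccos(1-\vartheta).
\]
Let $\x_1,\dots,\x_M$ be independent and uniformly distributed in $Q$, and let
$\bm t(\x)=(T_{\bk}(\x))_{\bk\in\I}$. The weighted normal equations have the
matrix $\bm H=\sum_{i=1}^M\omega(\x_i)\,\bm t(\x_i)\bm t(\x_i)^\top$. Since the
nodes have density $(2a)^{-d}$,
\begin{equation}\label{eq:G}
  \bm E\coloneqq\mathbb E\Bigl(\frac1M\bm H\Bigr)=(2a)^{-d}\,\bm G,
  \qquad
  G_{\bk,\bl}\coloneqq\int_QT_{\bk}T_{\bl}\,\omega\dd\x .
\end{equation}

\subsection{Entries of the Expected Matrix}

The assertion of \cite[Theorem~5]{PS} is
\begin{equation}\label{eq:claim}
  |\delta_{\bk,\bl}-E_{\bk,\bl}|\le2\cdot4^{d_s}\,(p/2)^d,\qquad\bk,\bl\in\I.
\end{equation}

\begin{lemma}\label{lem:false}
Let $\I$ satisfy \eqref{eq:I}. Then \eqref{eq:claim} fails for all sufficiently
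small $\vartheta$. If $d\ge2$, this remains so when $\bm E$ is replaced by
$\bm G$.
\end{lemma}

\begin{proof}
We have $G_{\bm0,\bm0}=(1-p)^d$, and $p\to0$ as $\vartheta\to0$. Hence
$1-E_{\bm0,\bm0}\to1-2^{-d}$ and $1-G_{\bm0,\bm0}\ge p$, whereas the right-hand
side of \eqref{eq:claim} is a constant multiple of $p^d$.
\end{proof}

The argument in \cite{PS} drops the factor $(2a)^{-d}$ in \eqref{eq:G}. It also
replaces the set $B=[-1,1]^d\setminus Q$ by two corner cubes. In fact, $B$ is the
union of the $d$ sets $B_j=\{\x\in[-1,1]^d\colon|x_j|>a\}$. This description
leads to the correct estimate without any trigonometric integration.

\begin{theorem}\label{thm:gram}
Let $\I$ satisfy \eqref{eq:I} and let $\vartheta\in(0,1)$. Then
$\bm G=(2a)^d\bm E$ satisfies
\[
  |\delta_{\bk,\bl}-G_{\bk,\bl}|\le(d+d_s)\,p,\qquad\bk,\bl\in\I.
\]
If $\bk\in\I$ has $\|\bk\|_0=d_s$, then $(1-G_{\bk,\bk})/p\to d+d_s$ as
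$\vartheta\to0$, so in this case the constant cannot be lowered.
\end{theorem}

\begin{proof}
Put $b_k=\int_{a<|x|<1}T_k^2\,\tilde\omega\dd x$. Then $b_0=p$, and $b_k\le2p$
because $T_k^2\le2$. As the univariate factors have norm one,
\[
  \int_BT_{\bk}^2\,\omega\dd\x
  \le\sum_{j\in\D}\int_{B_j}T_{\bk}^2\,\omega\dd\x
  =\sum_{j\in\D}b_{k_j}\le(d+d_s)\,p.
\]
Orthonormality gives
$\delta_{\bk,\bl}-G_{\bk,\bl}=\int_BT_{\bk}T_{\bl}\,\omega\dd\x$, and the
estimate follows from the Cauchy--Schwarz inequality. For the limit, use
$G_{\bk,\bk}=\prod_j(1-b_{k_j})$ and $b_k/p\to T_k(\pm1)^2=2$ for $k\ge1$.
\end{proof}

\begin{remark}
The B-spline experiment in \cite{PS} has $d=8$, $d_s=2$ and $\vartheta=10^{-4}$.
For these values $1-G_{\bm0,\bm0}\approx0.070$. The bound of
Theorem~\ref{thm:gram} is about $0.090$, while the right-hand side of
\eqref{eq:claim} is below $10^{-17}$.
\end{remark}

\subsection{Eigenvalues}

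The purpose of \eqref{eq:claim} was to show that the least-squares problem is
stable. We recover this conclusion for sufficiently small padding and
sufficiently many nodes.

\begin{lemma}\label{lem:eig}
Let $\I\subseteq\{0,\dots,N-1\}^d$ satisfy \eqref{eq:I}, and put
$\eta=\bigl(2d+4d_s(N-1)\bigr)p$. Then all eigenvalues of $\bm G$ lie in
$[1-\eta,1]$.
\end{lemma}

\begin{proof}
Let $\bm z\in\R^{\I}$ be a unit vector and $g=\sum_{\bk\in\I}z_{\bk}T_{\bk}$.
Then $1-\bm z^\top\bm G\bm z=\int_Bg^2\omega\dd\x\ge0$. For fixed $j$ write
$g=\sum_{m=0}^{N-1}T_m(x_j)\,g_m$, where the $g_m$ do not depend on $x_j$. The
Cauchy--Schwarz inequality gives $g^2\le2g_0^2+4(N-1)\sum_{m\ge1}g_m^2$, whence
\[
  \int_{B_j}g^2\omega\dd\x
  \le p\Bigl(2+4(N-1)\sum_{\bk\in\I,\;k_j\neq0}z_{\bk}^2\Bigr).
\]
Summing over $j$ counts each $\bk$ at most $d_s$ times, so
$\int_Bg^2\omega\dd\x\le\eta$.
\end{proof}

We pass to the random matrix by the standard argument of \cite{CDL,CM}, see also
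\cite{Ba}, where padding is discussed as well. It uses the matrix Chernoff
inequality \cite[Theorem~1.1]{Tr} in the following form,
cf.~\cite[Lemma~2.4]{Ba}. Let $\bm S$ be a finite sum of independent positive
semidefinite random $n\times n$ matrices of spectral norm at most $R$, and let
$\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathbb E\bm S$.
Then
\[
  \mathbb P\bigl(\lambda_{\min}(\bm S)\le\tfrac12\mu_{\min}\bigr)
  \le n\,\mathrm e^{-\mu_{\min}/(8R)},\qquad
  \mathbb P\bigl(\lambda_{\max}(\bm S)\ge\tfrac32\mu_{\max}\bigr)
  \le n\,\mathrm e^{-\mu_{\max}/(12R)}.
\]

\begin{corollary}\label{cor:stab}
In the setting of Lemma~\ref{lem:eig}, assume $\eta\le\frac12$, $\delta\in(0,1)$
and
\[
  M\ge24R\log\frac{2|\I|}{\delta},\qquad
  R=2^{d_s}|\I|\Bigl(\frac{2a}{\pi\sqrt{1-a^2}}\Bigr)^d.
\]
Then, with probability at least $1-\delta$, all eigenvalues of $(2a)^d\bm H/M$
lie in $[\frac14,\frac32]$.
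\end{corollary}

\begin{proof}
The summands of $\bm S=(2a)^d\bm H$ have norm
$(2a)^d\omega(\x_i)\|\bm t(\x_i)\|_2^2\le R$. By Lemma~\ref{lem:eig}, the
eigenvalues of $\mathbb E\bm S=M\bm G$ lie in $[M/2,M]$. The two probabilities
above therefore add up to at most $2|\I|\,\mathrm e^{-M/(24R)}\le\delta$.
\end{proof}

As in \cite[Corollary~7]{PS}, the required number of nodes contains the factor
$(2\vartheta-\vartheta^2)^{-d/2}$. The corollary thus does not remove the curse
of dimensionality for uniform nodes.

\section{Summary}

We proved the ANOVA theorem of \cite{PS} and its coefficient formulas for all
$f\in\Ld$ by applying a single coefficient functional to the defining recursion.
For Chebyshev polynomials at uniform nodes, we showed that the stated estimate
\eqref{eq:claim} fails for small padding. After rescaling by the volume of the
padded cube, the expected matrix differs entrywise from the identity by at most
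$(d+d_s)\,p$ for indices with at most $d_s$ nonzero entries. This bound is
asymptotically attained as $\vartheta\to0$ when an index with exactly $d_s$
nonzero entries is present.

\begin{thebibliography}{99}

\bibitem{PS} D.~Potts, M.~Schmischke, Learning multivariate functions with
low-dimensional structures using polynomial bases, arXiv:1912.03195. Statement
numbers refer to the version containing Section~4.1.2 on uniformly distributed
nodes.

\bibitem{Ho} W.~Hoeffding, A class of statistics with asymptotically normal
distribution, Ann. Math. Statist. 19 (1948) 293--325.

\bibitem{ES} B.~Efron, C.~Stein, The jackknife estimate of variance, Ann.
Statist. 9 (1981) 586--596.

\bibitem{So} I.~M.~Sobol', Sensitivity estimates for nonlinear mathematical
models, Math. Model. Comput. Exp. 1 (1993) 407--414.

\bibitem{PSper} D.~Potts, M.~Schmischke, Approximation of high-dimensional
periodic functions with Fourier-based methods, arXiv:1907.11412.

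\bibitem{Ta} A.~Takemura, Tensor analysis of ANOVA decomposition, J. Amer.
Statist. Assoc. 78 (1983) 894--900.

\bibitem{KSWW} F.~Y.~Kuo, I.~H.~Sloan, G.~W.~Wasilkowski, H.~Wo\'zniakowski, On
decompositions of multivariate functions, Math. Comp. 79 (2010) 953--966.

\bibitem{FS} S.~Foucart, J.~Shao, Worst-case completion of tensors with
approximately few ANOVA terms, arXiv:2609.38749.

\bibitem{Su} B.~Sudret, Global sensitivity analysis using polynomial chaos
expansions, Reliab. Eng. Syst. Saf. 93 (2008) 964--979.

\bibitem{OD} R.~O'Donnell, Analysis of Boolean Functions, Cambridge University
Press, 2014.

\bibitem{LPU} L.~Lippert, D.~Potts, T.~Ullrich, Fast hyperbolic wavelet
regression meets ANOVA, arXiv:2108.13197.

\bibitem{CDL} A.~Cohen, M.~A.~Davenport, D.~Leviatan, On the stability and
accuracy of least squares approximations, arXiv:1111.4422.

\bibitem{CM} A.~Cohen, G.~Migliorati, Optimal weighted least-squares methods,
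arXiv:1608.00512.

\bibitem{Ba} F.~Bartel, Error guarantees for least squares approximation with
noisy samples in domain adaptation, arXiv:2204.04436.

\bibitem{Tr} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices,
Found. Comput. Math. 12 (2012) 389--434.

\end{thebibliography}
\end{document}
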